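# The Price of Occupancy-Free Exploration in Contextual MDPs with Offline Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy optimization algorithm OPO-CMDP (Levy et al., 2026a) learns stochastic Contextual Markov Decision Processes (CMDPs) with regret $\widetilde O(H^4\sqrt{T|S||A|\log(|\mathcal F||\mathcal P|)})$. Its authors ask whether the occupancy measures in its bonuses can be eliminated, and whether the method extends to large state spaces with few latent states. We determine what elimination costs. Call an algorithm *occupancy-free* if its policy at each layer does not read the fitted models at earlier layers.

We prove two lower bounds for such algorithms, for every $\epsilon>0$. With the step size of OPO-CMDP, their regret is at least $|S|^{1-\epsilon}\sqrt T$. With any step size, their regret is $\Omega(\min\{T,\sqrt{|S|^{1-\epsilon}T}\})$ on CMDPs with only $\mathrm{polylog}|S|$ controllable latent states, where occupancy bonuses give $\mathrm{polylog}(|S|T)\sqrt T$. Both exponents of $|S|$ are optimal: we match them with a new occupancy-free algorithm, which also attains the bound of OPO-CMDP when its policies may change quickly.

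## 1. Introduction

In a *Contextual Markov Decision Process* (Hallak et al., 2015), each episode begins with a context that determines the dynamics and the losses. A context may never recur, so the learner must generalize between contexts. In the *offline function approximation* framework, it does so by fitting losses and dynamics to its past trajectories with regression oracles.

Exploration is the main difficulty. A tabular learner turns visit counts into bonuses and propagates them by backward induction, but a new context has no visit counts. OPO-CMDP (Levy et al., 2026a) replaces them by *counterfactual* counts: it reconstructs every past policy at the new context and runs it forward through the fitted dynamics. This gives the optimal dependence on the numbers of states and actions, and it dominates the running time.

Levy et al. (2026a) leave three questions open. The first concerns the horizon and has since been largely answered (Levy et al., 2026b). The other two are whether the counterfactual occupancy computation can be removed, and whether the approach extends to large state spaces with few latent states. We study the former and show that it conflicts with the latter.

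**Table 1.** Dependence of the regret on $|S|$ and $T$ for large $T$. Logarithms and powers of $H$ and $|A|$ are omitted.

| Setting | With occupancy measures | Occupancy-free, lower bound | Occupancy-free, upper bound |
|---|---|---|---|
| General CMDPs | $\sqrt{\lvert S\rvert T}$ (Levy et al., 2026a) | $\sqrt{\lvert S\rvert T}$ (Levy et al., 2026b) | $\sqrt{\lvert S\rvert T}$ (**Thm. 3.4**) |
| Step size of OPO-CMDP | $\sqrt{\lvert S\rvert T}$ (Levy et al., 2026a) | $\lvert S\rvert^{1-\epsilon}\sqrt T$ (**Thm. 3.1**) | $\lvert S\rvert\sqrt T$ (**Thm. 3.4**) |
| Few endogenous states, known dynamics | $\sqrt T$ (**Prop. 3.3**) | $\sqrt{\lvert S\rvert^{1-\epsilon}T}$ (**Thm. 3.2**) | $\sqrt{\lvert S\rvert T}$ (**Thm. 3.4**) |

**Main contributions.** The occupancy measure is the only part of OPO-CMDP that carries information from earlier layers to later ones. We consider all algorithms with no such flow of information, and prove three results (Table 1).

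1. If the update rule and learning rate of OPO-CMDP are kept, no occupancy-free bonus preserves its guarantee. The factor $\sqrt{|S|}$ becomes $|S|^{1-\epsilon}$, even for known deterministic dynamics and a constant horizon.
2. On a family of exogenous block MDPs, no occupancy-free algorithm can exploit the small latent state space, whatever its update rule. The gap to occupancy bonuses is exponential in the horizon.
3. If policies may change quickly and a factor $\sqrt{|S|}$ is acceptable, occupancy measures are unnecessary. Our algorithm BI-CMDP attains the bound of Levy et al. (2026a) for unknown dynamics using backward induction alone.

### 1.1. Related Literature

**Contextual RL.** Levy and Mansour (2023) replace occupancy measures by action probabilities, assuming that every policy reaches every state with probability at least $p_{\min}$. Later algorithms drop this assumption and use occupancy measures, either in bonuses (Levy et al., 2024; 2026a) or in policy covers (Qian et al., 2024).

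**Comparison with current state-of-the-art.** Levy et al. (2026b) obtain regret $\widetilde O(H\sqrt{T|S||A|\log|\mathcal P|}+\sqrt{TH|S||A|\log|\mathcal F|})$ and a nearly matching lower bound. Their algorithm retains the counterfactual counts. Their lower bound applies to all algorithms, so it does not address whether these counts are needed. For the algorithms we consider, Theorem 3.1 exceeds it by almost $\sqrt{|S|}$. Our upper bound is worse than theirs in $H$. To our knowledge, it is the first occupancy-free $\sqrt T$ bound with polynomial dependence on $H$, $|S|$ and $|A|$ and no reachability assumption.

**Contextual bandits.** Counterfactual bonuses are due to Xu and Zeevi (2020). Hiding an improvement on a rare set of contexts is a standard lower bound device (e.g., Foster et al., 2021). Our induction over epochs follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022).

**Policy optimization and exploration in RL.** Our algorithm class adapts the *downstream-dependent* algorithms that Schlisselberg et al. (2026) introduced for adversarial MDPs. Myopic rules such as $\varepsilon$-greedy are known to need exponentially many episodes (see Dann et al., 2022). Our class is much larger, since it contains algorithms with optimal dependence on $|S|$, $|A|$ and $T$.

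Exogenous block MDPs are due to Efroni et al. (2022). Proposition 3.3 combines the analysis of OPO-CMDP with the coverability weights of Xie et al. (2023) and Amortila et al. (2024). BI-CMDP uses goal-directed exploration (Jin et al., 2020) and power-mean backups (cf. Dam et al., 2020). Its analysis truncates occupancy measures in the spirit of Qian et al. (2024).

**Unique-path graphs.** The graph behind Theorem 3.1 rests on the convexity argument of Behrend (1946). Similar layered graphs appear in lower bounds for shortcuts (Hesse, 2003) and hub labels (Kosowski et al., 2019).

## 2. Preliminaries

The notation $\lesssim$ hides absolute constants, and $\widetilde O$ hides factors polylogarithmic in $T,H,|S|,|A|$. We assume $|A|,T\ge2$.

### 2.1. Episodic Loop-Free MDP

The finite state space $S$ is partitioned into layers $S_1=\{s_1\},S_2,\dots,S_H$ and a terminal state. Transitions lead from each layer to the next, and losses lie in $[0,1]$. A policy is a map $\pi:S\to\Delta_A$. Its value $V^\pi$ is its expected total loss. Its *occupancy measure* $q^\pi(s,a)$ is the probability that it visits $(s,a)$, and $q^\pi(s)=\sum_aq^\pi(s,a)$.

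An MDP has *$n$ endogenous states per layer* if, after renaming its states, it is the product of two independent parts:

- an MDP with at most $n$ states per layer, which determines the losses;
- a Markov chain that the actions do not affect.

Such an MDP is an exogenous block MDP in the sense of Efroni et al. (2022).

### 2.2. Stochastic Contextual MDP (CMDP)

Each context $c$ specifies dynamics $P^\star_c$ and mean losses $f^\star_c$. Before episode $t$ the learner chooses a context-dependent policy $\pi^t$. A context $c_t\sim\mathcal D$ is then drawn independently, and the learner observes a trajectory of $\pi^t_{c_t}$ with its losses. Values $V_c^\pi$ and occupancy measures $q^\pi_c$ always refer to the true MDP, and $V^\star_c=\min_\pi V^\pi_c$. The expected regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\mathbb E_c\big[V_c^{\pi^t_c}-V^\star_c\big].$$

### 2.3. Offline Function Approximation

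The learner has a least squares oracle for a finite class $\mathcal F\ni f^\star$ and a log-loss oracle for a finite class $\mathcal P\ni P^\star$. We call their outputs *fits*. On the empty dataset, an oracle returns a default member of its class.

Let $\hat f^t,\hat P^t$ be the fits to all data before episode $t$. Let $D_H^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. Define the counts $N^t_c=\sum_{i<t}q_c^{\pi^i_c}$ and the error
$$\mathcal E^t_c=\sum_{s,a}N^t_c(s,a)\Big[(\hat f^t_c-f^\star_c)^2(s,a)+D_H^2\big(\hat P^t_c(\cdot|s,a),P^\star_c(\cdot|s,a)\big)\Big].$$

**Lemma 2.1** (Corollaries 4.2 and 4.3 of Levy et al., 2024, with $\delta=1/T$). *Let $L=70H\log(2T^4H|\mathcal F||\mathcal P|)$. With probability at least $1-2/T$, we have $\mathbb E_c\mathcal E^t_c\le L$ for all $t\le T$.*

We call this the *good event*. Its complement contributes at most $2H$ to $\mathcal R_T$.

### 2.4. Occupancy-Free Algorithms

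**Definition 2.2.** An algorithm is *occupancy-free* if, before each episode $t$, it proceeds as follows.

1. It calls the oracles any number of times on datasets made of samples it has observed. Subsets and repetitions are allowed.
2. It chooses maps $\Phi^t_1,\dots,\Phi^t_H$, which may depend arbitrarily on the history and on its random bits.
3. For each context $c$, it obtains the restriction of $\pi^t_c$ to $S_h$ by applying $\Phi^t_h$ to the entries $\hat f_c(s,a)$ and $\hat P_c(\cdot|s,a)$, for $s\in S_h\cup\dots\cup S_H$ and $a\in A$, of all fits obtained so far.

**Definition 2.3.** An algorithm is *$\rho$-slow* if $e^{-\rho}\pi^t_c(a|s)\le\pi^{t+1}_c(a|s)\le e^{\rho}\pi^t_c(a|s)$ for all $t,c,s,a$.

OPO-CMDP starts from the uniform policy and, at every context, computes
$$\hat Q^t=\max\{0,\hat f^t-b^t+\hat P^t\hat V^t\},\qquad \hat V^t(s)=\langle\pi^t(\cdot|s),\hat Q^t(s,\cdot)\rangle,\qquad\pi^{t+1}\propto\pi^te^{-\eta\hat Q^t}.\tag{1}$$
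Here $b^t\ge0$ is a bonus and $\eta=\sqrt{2\log|A|/(H^2T)}$. Since $\hat Q^t\in[0,H]$, this update is $\rho$-slow with $\rho=\sqrt{2\log|A|/T}$, for every choice of bonus.

Update (1) is occupancy-free whenever its bonus is computed from the entries in item 3. This covers bonuses based on the sums $\sum_{i<t}\pi^i_c(a|s)$, on visit counts pooled over contexts, on disagreement between bootstrapped fits, and on random noise. The definition places no limit on computation, and the layers may share randomness.

## 3. Main Result: Tight Bounds for Occupancy-Free Exploration

A *family* is a set of CMDPs with a common context distribution and common realizable classes. In both lower bounds $|\mathcal P|=1$, so the dynamics are known.

**Theorem 3.1** (Slow updates). *For every $\epsilon\in(0,1)$ there are a horizon $H$ and arbitrarily large state spaces $S$, with $|A|\le|S|^\epsilon$, such that the following holds. For all $T\ge|S|^4$ and $\rho\in[T^{-1/2},1]$, there is a family with deterministic dynamics and $|\mathcal F|\le T^2$ such that every $\rho$-slow occupancy-free algorithm has, on some member,*
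$$\mathcal R_T\ge|S|^{1-\epsilon}/\rho .$$

Thus update (1), with any occupancy-free bonus, has regret at least $|S|^{1-\epsilon}\sqrt{T/(2\log|A|)}$. With its original bonus, it has regret $\widetilde O(\sqrt{|S|^{1+\epsilon}T})$ on the same family.

The next bound does not restrict the step size.

**Theorem 3.2** (Few latent states). *Let $\epsilon\in(0,1)$ and $m=\lceil3/\epsilon\rceil$. There are arbitrarily large state spaces $S$, with $|A|=2^m$ and $H\le\log_2|S|+2$, such that the following holds. For every $T$, there is a family with $|\mathcal F|\le T+1$, in which every context has $(4H)^m$ endogenous states per layer, such that every occupancy-free algorithm has, on some member,*
$$\mathcal R_T\ge\tfrac1{64}\min\Big\{T,\sqrt{|S|^{1-\epsilon}T}\Big\}-\tfrac14 .$$

Occupancy measures make this family easy, with no need to identify the latent states.

**Proposition 3.3.** *Suppose that $|\mathcal P|=1$. Let $\mu_c(s)=\max_\pi q^\pi_c(s)$, and suppose that $\sum_{h\le H}\sum_{s\in S_h}\mu_c(s)\le C$ for all $c$. Run update (1) with*
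$$b^t_c(s,a)=\frac{\beta\mu_c(s)}{\mu_c(s)+N^t_c(s,a)},\qquad\beta=\sqrt{\frac{TL}{C|A|}},$$
*where $0/0=0$. Then $\mathcal R_T=\widetilde O(\sqrt{C|A|LT}+H^2\sqrt T)$.*

With $n$ endogenous states per layer we may take $C=Hn$, because $\mu_c(s)$ is at most the probability of the uncontrolled coordinate of $s$. On the family of Theorem 3.2, the regret is therefore $\mathrm{polylog}(|S|T)\sqrt T$.

We now describe BI-CMDP (Backward Induction for CMDPs), which matches both lower bounds. Its layers coordinate by aiming at a common goal state, and it limits the cost of exploration by forbidding actions with large estimated gaps. The difficulty is that a fit may show false routes to the goal, and a new false route may appear each time the previous one is refuted. We therefore spread the policy over many routes and delete refuted transitions.

Set
$$r=\lceil H\log|A|\rceil+1,\qquad K=\lceil8r\log(8|S|T)\rceil,\qquad n_0=\lceil H^4|A|L\rceil .$$
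Suppose we are given nonempty sets of *allowed* actions, a sub-stochastic kernel $\bar P$, and a goal $z\in S_h$. Let $W$ be the indicator of $z$ on $S_h$. For $s$ in layers $h-1,\dots,1$, define
$$W(s,a)=\sum_{s'}\bar P(s'|s,a)W(s'),\qquad W(s)=\Big(\sum_{a\text{ allowed}}W(s,a)^r\Big)^{1/r}.\tag{2}$$
The *goal policy* plays an allowed action $a$ with probability proportional to $W(s,a)^{r-1}$. It is uniform over the allowed actions when $W(s)=0$, and in layers $h,\dots,H$.

**Algorithm 1: BI-CMDP.** For *epochs* $i=0,1,2,\dots$, until $T$ episodes have been played:

1. **Model approximation.** Call both oracles on all data. Let $\hat Q_i,\hat V_i$ be the optimal value functions of the fitted MDP, and let $g_i(s,a)=\hat Q_i(s,a)-\hat V_i(s)$.
2. **Exploration.** Perform one *sweep* for each threshold $\Delta=1,\frac12,\dots,2^{-i}$. In this sweep, action $a$ is allowed at $s$ if $\Delta=1$ or $g_i(s,a)\le\Delta$. Set $n=2^in_0/\Delta$. For *stages* $h=1,\dots,H$, and within each stage for *batches* $k=1,\dots,K$:
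   - Call the log-loss oracle on all data to obtain $P^{h,k}$.
   - For each transition $x=(s,a,s')$, set $\bar P^{h,k}(x)=P^{h,1}(x)$ if $P^{h,l}(x)\ge e^{-2/H}P^{h,1}(x)$ for all $l\le k$. Otherwise set $\bar P^{h,k}(x)=0$.
   - For each $z\in S_h$, play the goal policy of $z$ under $\bar P^{h,k}$ for $n$ episodes.

All these objects depend on the context, and they are evaluated at the observed context by backward induction. Hence BI-CMDP is occupancy-free. It makes $\widetilde O(H^2)$ oracle calls in total and uses $\widetilde O(H|S|^2|A|)$ arithmetic operations per episode.

**Theorem 3.4.** *On every realizable CMDP, BI-CMDP satisfies*
$$\mathcal R_T=\widetilde O\Big(H^4\sqrt{T|S||A|\log(2|\mathcal F||\mathcal P|)}\Big).$$
*For each $\rho\in(0,1]$, a $\rho$-slow occupancy-free variant satisfies the same bound plus $\widetilde O(H^2|S|/\rho)$.*

Consequently, the exponents of $|S|$ in Theorems 3.1 and 3.2 are optimal up to $\epsilon$.

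## 4. Regret Analysis

This section derives the theorems from a sequence of lemmas. The lemmas and Proposition 3.3 are proved in Appendix A.

### 4.1. Proof Outline

Both lower bounds start from a *null instance*. Its losses $f^0$ are deterministic, do not depend on the context, and never equal $3/4$. Each context carries a uniform label $j\in[J]$ that has no effect on this instance. We prove the bounds even if all the maps $\Phi^t_h$ also receive the label.

A *needle* is a set $Z$ of triples $(c,s,a)$ with $s\in S_H$ and $f^0(s,a)=1$. Let $g^Z$ equal $0$ on $Z$ and $f^0$ elsewhere. In *instance $Z$* the losses are given by $g^Z$, except that each loss is independently replaced by $3/4$ with probability $\zeta=1/(4HT)$. The mean loss is $f^Z=(1-\zeta)g^Z+3\zeta/4$.

The class $\mathcal F$ consists of the default function $f^0$ and the functions $f^Z$. Every $f^Z$ differs from $f^0$ at every point. Hence, in the null instance, every least squares call returns $f^0$, however ties are broken.

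The *gain* of $Z$ is the expectation over $c$ of the optimal value under $f^0$ minus the optimal value under $g^Z$. We write $p_t$ for the probability that episode $t$ visits $Z$, given the past and $\pi^t$.

**Lemma 4.1.** *Let $Z$ have gain at least $\gamma$. If an algorithm visits $Z$ with probability at most $1/2$ in the null instance, then $\mathcal R_T\ge(\gamma T-1)/4$ in instance $Z$.*

It remains to build dynamics in which an occupancy-free algorithm cannot visit all needles cheaply.

### 4.2. Deriving the Bound for Slow Updates

We construct a graph in which many unique paths cross at every state. A policy that does not know the starting point must serve these paths in turn, and each turn takes about $1/\rho$ episodes.

**Dynamics.** Fix integers $d,B\ge2$, and let
$$A=\{0,\dots,B-1\},\qquad X=\mathbb Z_{dB}^d\times\mathbb Z_{d^2B^2},\qquad H=d^2+2.$$
Each of the layers $2,\dots,H$ consists of a copy of $X$ and one *waiting state*. The state $s_1$ is also a waiting state. Layers $2,\dots,H-1$ form $d$ consecutive *blocks* of $d$ layers.

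In the $l$-th layer of a block, action $a$ moves $u\in X$ to $u+(a\mathbf e_l,a^2)$, where $\mathbf e_l$ is the $l$-th unit vector. Playing a word $\alpha\in A^d$ through a block therefore adds $\bar\alpha=(\alpha,\|\alpha\|_2^2)$.

The context $(i,x,j)$ is uniform on $[d]\times X\times[J]$, so each context has probability $p_0=1/(d|X|J)$. The waiting state just before block $i$ leads to $x$. Every other waiting state in layers $1,\dots,H-1$ leads to the next waiting state.

**Losses.** In the blocks, a nonzero action at a state of $X$ costs $1/(2d^2)$. Every action in layer $H$ costs $1$. All other null losses are zero.

For each $x$, $j$ and each of the $M=B^d-1$ nonzero words $\alpha$, there is a needle. It consists of the context $(1,x,j)$, the state $x+d\bar\alpha$ of layer $H$, and all actions. Repeating $\alpha$ reaches this state at cost at most $1/2$, so the gain is at least $p_0/2$.

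**Lemma 4.2.** *Run a $\rho$-slow occupancy-free algorithm, with $\rho\ge1/T$, in the null instance. There are a needle and a random variable $Y\ge0$ such that*
$$\mathbb EY\le2d^3\mathcal R_T/M\qquad\text{and}\qquad\sum_{t\le T}p_t\le p_0(ed\rho)^{d-1}Y^d .$$

*Proof of Theorem 3.1.* Let $d=\lceil3/\epsilon\rceil$ and
$$R=\frac{M^{d/(d+1)}}{128d^4\rho},\qquad J=\Big\lfloor\frac{T}{16d|X|R}\Big\rfloor .$$
As $B\to\infty$ we have $|S|=\Theta(B^{d+2})$. Moreover, $d^2/((d+1)(d+2))>1-\epsilon$. So for large $B$, both $R\ge|S|^{1-\epsilon}/\rho\ge1$ and $|A|\le|S|^\epsilon$.

Since $16d|X|R\le|S|^2\sqrt T\le T$, we have $J\ge1$ and $16R/T\le p_0\le32R/T$. Also $|\mathcal F|=1+|X|JM\le T^2$.

Suppose that the null regret is at most $R$, and take the needle of Lemma 4.2. With probability at least $3/4$, we have $Y\le8d^3R/M$. In that case
$$\sum_tp_t\le\frac{32R}T(ed\rho)^{d-1}\Big(\frac{8d^3R}M\Big)^d\le\frac{32\,(8ed^4)^d}{(128d^4)^{d+1}}\cdot\frac1{\rho^2T}\le\frac14 .$$
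The expected number of visits during episodes $t$ with $p_1+\dots+p_t\le1/4$ is at most $1/4$. Hence the needle is visited with probability at most $1/4+1/4$. By Lemma 4.1, the regret in its instance is at least $(8R-1)/4\ge R$. ∎

### 4.3. Main Technical Novelty: Hiding a Direction from Later Layers

In the second construction, the learner must walk in a straight line on a small grid. After each step the grid is reflected and shifted, in a way determined by the context and by a string of uncontrolled coin flips. Earlier layers know the reflections but not the future flips. Later layers know the past flips but not the past reflections.

**Dynamics.** Fix $k\ge2$. Let $A=\{\pm1\}^m$, $U=\mathbb Z_{2k+1}^m$ and $H=k+2$. Vectors are multiplied coordinatewise. A *twist* is a map $\tau(u)=\operatorname{sgn}(\tau)u+u_0$ on $U$, with $\operatorname{sgn}(\tau)\in A$ and $u_0\in U$. Twists form a group under composition.

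A context consists of a twist $\tau_v$ for each binary string $v$ of length $1,\dots,k$, a bit $\xi$, and a label $j$. All of these are independent and uniform.

For $i=0,\dots,k$, we call layer $i+2$ *depth $i$*. Its states are $(v,\bot)$ and $(v,u,\sigma)$, where $v\in\{0,1\}^i$, $u\in U$ and $\sigma\in A$. In the following rules, $w\in\{0,1\}$ and $\sigma'\in A$ are fresh and uniform.

- At $s_1$, the all-ones action $\mathbf 1$ leads to $(\emptyset,\bot)$. Every other action *enters* the grid at $(\emptyset,0,\sigma')$.
- The state $(v,\bot)$ leads to $(vw,\bot)$.
- At $(v,u,\sigma)$, action $a$ makes the *step* $\sigma a$ and leads to $(vw,\tau_{vw}(u+\sigma a),\sigma')$.
- If $\xi=0$, the transition into depth $k$ is modified. It appends $w$ to $v$ and draws the rest of the state uniformly from $(U\times A)\cup\{\bot\}$.

The last rule makes exploration in layer $H$ costly even when the first layer declines to enter.

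**Latent structure.** Let $\Gamma_\emptyset$ be the identity and $\Gamma_{vw}=\tau_{vw}\circ\Gamma_v$. Rename $(v,u,\sigma)$ as $(v,\tilde u,\tilde\sigma)$, where
$$\tilde u=\Gamma_v^{-1}(u),\qquad\tilde\sigma=\operatorname{sgn}(\Gamma_v)\sigma.$$
The third rule now adds $\tilde\sigma a$ to $\tilde u$ and redraws $\tilde\sigma$ uniformly, independently of the string. The other rules are unchanged. Hence there are $(4k+2)^m+1\le(4H)^m$ endogenous states per layer.

**Losses.** Entering costs $1/4$. In layer $H$, action $\mathbf 1$ costs $1/2$, and every other action is a *gamble* that costs $1$. All other null losses are zero.

A *corner* is a state of layer $H$ with $\tilde u\in\{\pm k\}^m$. The needle $Z_j$ consists of the gambles at corners, in contexts with $\xi=1$ and label $j$. Its gain is $1/(8J)$. In every context, the losses depend only on the endogenous state and the action.

When $\xi=1$, a trajectory that enters ends in a corner exactly when its $k$ latent steps $\tilde\sigma a$ are equal. Equivalently, each step after the first equals the previous step multiplied by the sign of the twist between them. We call such a step *straight*.

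The key lemma bounds a high moment of the probability of walking straight. A first moment would not suffice, because the first layer sees all the twists and can enter only when they are favorable.

**Lemma 4.3.** *Let $\xi=1$. Suppose that, for $|v|<k$, the step made at string $v$ and position $u$ is a function $\alpha(v,u)$ of the twists $\tau_{v'}$ with $|v'|>|v|$. Let $\psi$ be the probability, over the coin flips, that the walk from $(\emptyset,0)$ ends in a corner. Then*
$$\mathbb E_\tau\big[\psi^{m+1}\big]\le2^{-(m-1)(k-1)} .$$

**Lemma 4.4.** *Let $\kappa=4|S|^{1/(m+1)}\,2^{-(k-1)(m-1)/(m+1)}$. In the null instance, an occupancy-free algorithm visits $\bigcup_jZ_j$ at most $\kappa\mathcal R_T$ times in expectation.*

*Proof of Theorem 3.2.* We have $2^k\le|S|\le2+2^{k+1}(4H)^m$. As $k\to\infty$, this gives $\kappa=|S|^{-1+3/(m+1)+o(1)}$. So $\kappa\le|S|^{\epsilon-1}$ for large $k$. Let
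$$J=\Big\lceil\sqrt{T/|S|^{1-\epsilon}}\Big\rceil,\qquad R=\tfrac1{64}\min\Big\{T,\sqrt{|S|^{1-\epsilon}T}\Big\}.$$
Then $|\mathcal F|=J+1\le T+1$ and $T/J\ge32R$.

If the null regret is at most $R$, then by Lemma 4.4 some $Z_j$ is visited with probability at most $\kappa R/J\le1/64$. By Lemma 4.1, the regret in instance $Z_j$ is at least $T/(32J)-1/4\ge R-1/4$. ∎

### 4.4. Deriving the Matching Upper Bound

The first lemma explains the power mean in (2): deleting transitions on which the goal policy relies must reduce the value noticeably. For a path $\omega=(s_1,a_1,\dots,s_h)$ that ends at $z$, write
$$\bar P^\pi(\omega)=\prod_{l<h}\pi(a_l|s_l)\bar P(s_{l+1}|s_l,a_l).$$
A policy is *allowed* if it plays only allowed actions.

**Lemma 4.5.** *Every allowed policy $\pi'$ satisfies $\sum_\omega\bar P^{\pi'}(\omega)\le W(s_1)\le e$. If $W(s_1)>0$, there is a distribution $\nu$ on paths to $z$ with two properties.*

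*(a) The goal policy $\pi$ satisfies $\bar P^\pi(\omega)\ge W(s_1)\nu(\omega)/e$ for all $\omega$.*

*(b) If a set of transitions is set to zero in $\bar P$, the new value satisfies $W'(s_1)\le W(s_1)\,\nu(\omega\text{ avoids the set})^{1/r}$.*

As a result, one sweep covers all allowed policies up to a small remainder.

**Lemma 4.6.** *Consider a sweep with parameter $n$ that ends before episode $t\le T$. Let $\lambda=Kn/(9e^5|A|)$ and*
$$\Xi_c=\max_{\pi\text{ allowed}}\sum_{s,a}\big(q^\pi_c(s,a)-N^t_c(s,a)/\lambda\big)_+ .$$
*On the good event, $\mathbb E_c\Xi_c\lesssim H^4|A|L/n$.*

This coverage makes the gaps of the next epoch reliable.

**Lemma 4.7.** *On the good event, every policy $\pi$ played in a sweep with threshold $\Delta$ satisfies $\mathbb E_c[V_c^{\pi_c}-V^\star_c]\lesssim H\Delta$.*

*Proof of Theorem 3.4.* A full sweep of epoch $i$ has $(|S|-1)K2^in_0/\Delta$ episodes. By Lemma 4.7, its regret is $\lesssim H|S|Kn_02^i$.

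Let $I$ be the last epoch that starts. If $I\ge1$, then epoch $I-1$ was completed, so $(|S|-1)Kn_04^{I-1}\le T$. Therefore
$$\mathcal R_T\lesssim H|S|Kn_0(I+1)2^I\lesssim H\sqrt{|S|Kn_0T}\,\log T.$$
If $I=0$, then $T\le|S|Kn_0$, and the trivial bound $HT$ gives the same result. Substituting $K$ and $n_0$ proves the first claim.

For the slow variant, mix each policy with the uniform distribution at every state, with weight $1/(HT^2)$. Between consecutive mixed policies $\pi,\pi'$, insert $n'=\lceil2\log(|A|HT^2)/\rho\rceil$ episodes whose data are discarded. The $l$-th of them plays the policy proportional to $\pi^{1-l/n'}(\pi')^{l/n'}$. This algorithm is $\rho$-slow and occupancy-free.

The retained episodes can be coupled with an initial segment of a run of BI-CMDP, except with probability $1/T$. The exception costs at most $H$. There are $O(|S|K\log^2T)$ policy changes, and each costs at most $Hn'$. ∎

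## 5. Discussion and Conclusion

Occupancy measures are unnecessary for the optimal worst-case dependence on $|S|$, $|A|$ and $T$. They are necessary for attaining it with the small steps of OPO-CMDP, and for replacing $|S|$ by the number of endogenous states. In both cases, removing them costs a factor $\sqrt{|S|}$, up to $|S|^\epsilon$ and logarithms.

The lower bounds have three limitations.

- They concern oracles applied to observed data. They do not cover algorithms that fit invented labels or search the class for an optimistic model.
- Theorem 3.1 gives no separation from the minimax rate once $\rho$ is of order $\sqrt{|S|/T}$ or larger.
- Theorem 3.2 uses exogenous noise that persists through the episode. It does not apply to ordinary block MDPs with few latent states.

We also do not know whether an occupancy-free algorithm can attain the optimal dependence on $H$.

## References

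- Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., and Schapire, R. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.
- Amortila, P., Foster, D. J., and Krishnamurthy, A. Scalable online exploration via coverability. *ICML*, 2024.
- Behrend, F. A. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- Dam, T., Klink, P., D'Eramo, C., Peters, J., and Pajarinen, J. Generalized mean estimation in Monte-Carlo tree search. *IJCAI*, 2020.
- Dann, C., Mansour, Y., Mohri, M., Sekhari, A., and Sridharan, K. Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*, 2022.
- Efroni, Y., Misra, D., Krishnamurthy, A., Agarwal, A., and Langford, J. Provably filtering exogenous distractors using multistep inverse dynamics. *ICLR*, 2022.
- Foster, D. J., Rakhlin, A., Simchi-Levi, D., and Xu, Y. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*, 2021.
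- Hallak, A., Di Castro, D., and Mannor, S. Contextual Markov decision processes. arXiv:1502.02259, 2015.
- Hesse, W. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- Kosowski, A., Uznański, P., and Viennot, L. Hardness of exact distance queries in sparse graphs through hub labeling. *PODC*, 2019.
- Levy, O. and Mansour, Y. Optimism in face of a context: Regret guarantees for stochastic contextual MDP. *AAAI*, 2023.
- Levy, O., Cassel, A., Cohen, A., and Mansour, Y. Eluder-based regret for stochastic contextual MDPs. *ICML*, 2024.
- Levy, O., Rosenberg, A., Cohen, A., and Mansour, Y. Near-optimal regret for policy optimization in contextual MDPs with general offline function approximation. arXiv:2602.13706, 2026a.
- Levy, O., Rosenberg, A., Cohen, A., and Mansour, Y. Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355, 2026b.
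- Qian, J., Hu, H., and Simchi-Levi, D. Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. *NeurIPS*, 2024.
- Schlisselberg, O., Cohen, A., and Mansour, Y. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.
- Shani, L., Efroni, Y., Rosenberg, A., and Mannor, S. Optimistic policy optimization with bandit feedback. *ICML*, 2020.
- Simchi-Levi, D. and Xu, Y. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.
- Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. M. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- Xu, Y. and Zeevi, A. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.

## A. Proofs

### A.1. Deriving the Lower Bounds

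**Proof of Lemma 4.1.** The value of a policy under $g^Z$ equals its value under $f^0$ minus its probability of visiting $Z$. So the regret of $\pi^t$ in instance $Z$, averaged over the context, is at least $(1-\zeta)(\gamma-p_t)$. It is also nonnegative.

With probability $(1-\zeta)^{HT}$, no loss is replaced. Conditionally on this event, the run has the law of the null run until the first visit to $Z$. Let $E_t$ be the event that $Z$ is not visited before episode $t$, and let $\mathbb E_0$ denote expectation in the null instance. Then
$$\mathcal R_T\ge(1-\zeta)^{HT+1}\,\mathbb E_0\sum_t\mathbb I[E_t](\gamma-p_t).$$
Each $E_t$ has null probability at least $1/2$. The quantity $\mathbb E_0\sum_t\mathbb I[E_t]p_t$ is the null probability of a visit, which is at most $1/2$. Finally, $(1-\zeta)^{HT+1}\ge1/2$. This proves the claim when $\gamma T\ge1$, and otherwise it is trivial. ∎

**Proof of Lemma 4.2.** We first show that each needle is reached by a unique path. Suppose that the words $\alpha^1,\dots,\alpha^d$ lead from $x$ to $x+d\bar\alpha$. Every coordinate of $\sum_i\bar\alpha^i$ and of $d\bar\alpha$ is a nonnegative integer smaller than its modulus. Hence, over the integers,
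$$\sum_i\alpha^i=d\alpha,\qquad\sum_i\|\alpha^i\|_2^2=d\|\alpha\|_2^2.$$
It follows that $\sum_i\|\alpha^i-\alpha\|_2^2=0$, so every word equals $\alpha$.

In the null instance, all fits equal $(f^0,P^\star)$. From the first layer of block $i$ onward, their entries are the same for all contexts whose first coordinate is at most $i$. Among these contexts, the restriction of $\pi^t_c$ to block $i$ therefore depends only on the label $j$.

Let $y^t_i(x,j,\alpha)$ be the probability that this restricted policy plays the word $\alpha$ when it starts block $i$ at $x+(i-1)\bar\alpha$. Let $Y(x,j,\alpha)=\sum_{t,i}y^t_i(x,j,\alpha)$.

In a context with first coordinate $i$, a nonzero word in block $i$ adds at least $1/(2d^2)$ to the optimal loss of $1$. Translations permute $X$, so summing over contexts gives
$$\mathcal R_T\ge\frac{p_0}{2d^2}\sum_{x,j}\sum_{\alpha\ne0}\mathbb EY(x,j,\alpha).$$
The sum has $|X|JM$ terms. Hence some needle has $\mathbb EY\le2d^3\mathcal R_T/M$, and we fix it. By uniqueness of its path, $p_t=p_0\prod_{i=1}^dy^t_i$.

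Each $y^t_i$ is a product of $d$ action probabilities, so it changes by a factor of at most $e^{d\rho}$ per episode. Take $\lceil1/(d\rho)\rceil\le T$ consecutive episodes that include one maximizing $y^t_i$. In all of them, $y^t_i$ is at least $1/e$ times its maximum. Hence $\max_ty^t_i\le ed\rho Y$. Apply this bound to $d-1$ factors of the product, and sum the remaining factor over $t$. ∎

**Proof of Lemma 4.3.** For $|v|<k$, let $\psi(v,u)$ be the probability, over the future coin flips, that all steps after the one made at $(v,u)$ are straight. It is a function of the twists $\tau_{v'}$ with $|v'|>|v|$. Moreover, $\psi=\psi(\emptyset,0)$. Let
$$M_i=\max_{|v|=i,\ u\in U}\mathbb E_\tau\big[\psi(v,u)^{m+1}\big].$$
We have $M_{k-1}=1$, so it suffices to show that $M_i\le2^{1-m}M_{i+1}$ for $i\le k-2$.

Fix $(v,u)$ with $|v|=i$. For a fixed step $\beta\in A$ and a bit $w$, let $u_w=\tau_{vw}(u+\beta)$ and
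$$X^\beta_w=\mathbb I\big[\alpha(vw,u_w)=\operatorname{sgn}(\tau_{vw})\beta\big]\,\psi(vw,u_w).$$
For $\beta=\alpha(v,u)$, we have $\psi(v,u)=(X_0^\beta+X_1^\beta)/2$. Therefore
$$\psi(v,u)^{m+1}\le2^{-(m+1)}\sum_{\beta\in A}(X^\beta_0+X^\beta_1)^{m+1}.\tag{3}$$

Fix $\beta$, and condition on all twists $\tau_{v'}$ with $|v'|>i+1$. This fixes the functions $\alpha(vw,\cdot)$ and $\psi(vw,\cdot)$. The two pairs $(u_w,\operatorname{sgn}(\tau_{vw})\beta)$, for $w=0,1$, are independent and uniform on $U\times A$. So, under this conditioning, $X_0^\beta$ and $X_1^\beta$ are independent and satisfy
$$\Pr[X^\beta_w>0]\le2^{-m},\qquad\mathbb E\big[(X^\beta_w)^{m+1}\big]=\frac{2^{-m}}{|U|}\sum_{u'\in U}\psi(vw,u')^{m+1}.$$

For nonnegative numbers $x_0,x_1$,
$$(x_0+x_1)^{m+1}\le\sum_{w}x_w^{m+1}\big(1+2^m\,\mathbb I[x_{1-w}>0]\big).$$
This is immediate if one of them is zero, and follows from convexity otherwise. For $x_w=X^\beta_w$, the factor in parentheses is conditionally independent of $X^\beta_w$ and has conditional mean at most $2$.

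Removing the conditioning gives $\mathbb E(X^\beta_0+X^\beta_1)^{m+1}\le4\cdot2^{-m}M_{i+1}$. Summing over the $2^m$ values of $\beta$ in (3) yields $M_i\le2^{1-m}M_{i+1}$. ∎

**Proof of Lemma 4.4.** Fix an episode. Draw in advance the value of $\sigma$ at each depth below $k$, and one uniform variable per state with which to sample its action. Condition on these variables, on the maps $\Phi^t_h$, and on the label $j$. The twists, the bit $\xi$ and the coin flips remain independent and uniform.

All fits equal $(f^0,P^\star)$. The action at a state of depth $i<k$ is thus a function of $\xi$ and of the twists $\tau_v$ with $|v|>i$. The actions in layer $H$ are fixed. Let $\iota\in\{0,1\}$ indicate that some state of layer $H$ gambles. Let $\theta$ be the probability, over the twists, of entering when $\xi=1$.

The optimal null value is $1/2$. When $\xi=0$, the state in layer $H$ is uniform. So the conditional expected loss exceeds $1/2$ by at least
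$$\frac\theta8+\frac\iota{4|S|}\ge\frac18\Big(\theta+\frac\iota{|S|}\Big).$$

By Hölder's inequality and Lemma 4.3, the conditional probability of visiting $Z_j$ is at most
$$\frac\iota2\,\mathbb E_\tau\big[\mathbb I[\text{enter}]\,\psi\big]\le\frac\iota2\,\theta^{m/(m+1)}\,2^{-(k-1)(m-1)/(m+1)}\le\frac\kappa8\Big(\theta+\frac\iota{|S|}\Big).$$
The last step uses $\theta^{m/(m+1)}|S|^{-1/(m+1)}\le\theta+1/|S|$. Compare the two displays, take expectations, and sum over episodes. ∎

### A.2. Deriving the Guarantees of BI-CMDP

**Proof of Lemma 4.5.** For nonnegative $y\in\mathbb R^A$, we have $\max_ay_a\le\|y\|_r\le|A|^{1/r}\max_ay_a$. Since $|A|^{H/r}\le e$, the first claim follows by backward induction.

Define $\nu$ by the following walk from $s_1$. At $s$, choose an allowed action $a$ with probability $(W(s,a)/W(s))^r$. Then choose $s'$ with probability $\bar P(s'|s,a)W(s')/W(s,a)$. The walk stays on states with $W>0$, so it ends at $z$.

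(a) Hölder's inequality gives $\sum_aW(s,a)^{r-1}\le|A|^{1/r}W(s)^{r-1}$. One step of the walk therefore has probability
$$\Big(\frac{W(s,a)}{W(s)}\Big)^{r-1}\bar P(s'|s,a)\frac{W(s')}{W(s)}\le|A|^{1/r}\pi(a|s)\bar P(s'|s,a)\frac{W(s')}{W(s)}.$$
Multiplying along the path proves (a).

(b) We have $W'\le W$, so states and actions with $W=0$ can be ignored. Let $\chi$ indicate that the transition $(s,a,s')$ is kept. With expectations over one step of the walk from $s$, Jensen's inequality gives
$$\Big(\frac{W'(s)}{W(s)}\Big)^r=\mathbb E_a\Big[\Big(\mathbb E_{s'}\Big[\chi\frac{W'(s')}{W(s')}\Big]\Big)^r\Big]\le\mathbb E_{a,s'}\Big[\chi\Big(\frac{W'(s')}{W(s')}\Big)^r\Big].$$
Iterating over the layers proves (b). ∎

**Proof of Lemma 4.6.** Fix a context, omit it from the notation, and fix an allowed policy $\pi$. Let $P^{h,K+1}$ be the fit at the end of stage $h$, and define $\bar P^{h,K+1}$ by the rule in Algorithm 1. Let $\mathcal E^{h,k}$ be the error from Section 2.3 at the time of the fit $P^{h,k}$. Write
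$$D^{h,k}(s,a)=D_H^2\big(P^{h,k}(\cdot|s,a),P^\star(\cdot|s,a)\big).$$
Since $1-e^{-1/(2H)}\ge1/(3H)$,
$$0\le y'\le e^{-1/H}y\quad\Longrightarrow\quad y\le9H^2(\sqrt y-\sqrt{y'})^2.\tag{4}$$

Call a transition $x$ out of layer $l$ *accurate* if
$$e^{-1/H}P^\star(x)\le P^{h,k}(x)\le e^{1/H}P^\star(x)\qquad\text{for all }l<h\le H,\ k\le K+1.$$
For these $h$ and $k$, an accurate transition satisfies $\bar P^{h,k}(x)=P^{h,1}(x)\ge e^{-1/H}P^\star(x)$.

We define two further notions by induction on the layer of $s\in S_h$. Let $\tilde q(s)$ be the probability that $\pi$ reaches $s$ using only accurate transitions, with all earlier states covered. Call $s$ *covered* if, at the end of stage $h$, the count $N(s,a)$ is at least $\lambda\tilde q(s)$ for every allowed $a$.

A trajectory *escapes* if it uses an inaccurate transition or visits an uncovered state. We bound the probability of each kind of first escape.

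*Inaccurate transitions.* By (4), the true probability of an inaccurate transition out of $(s,a)$, for $s\in S_l$, is at most $9H^2\sum_{h>l}\sum_kD^{h,k}(s,a)$. If $s$ is covered, then $\tilde q(s)\pi(a|s)\le N(s,a)/\lambda$ at the time of each of these fits. So this kind of first escape has probability at most
$$\frac{9H^2}\lambda\sum_{h,k}\mathcal E^{h,k}.\tag{5}$$

*Uncovered states.* This kind of first escape has probability $\sum_{z\text{ uncovered}}\tilde q(z)$. States with $\tilde q(z)<1/(|S|T)$ contribute at most $1/T$ in total. Fix any other uncovered state $z\in S_h$.

Let $W_k$, $\pi^{z,k}$ and $\nu_k$ be the value at $s_1$, the goal policy, and the distribution of Lemma 4.5 for the kernel $\bar P^{h,k}$. That lemma and the bound on accurate transitions give
$$\tilde q(z)/e\le W_{K+1}\le\dots\le W_1\le e.\tag{6}$$

Call a transition $x$ *false* if $P^\star(x)<e^{-3/H}P^{h,1}(x)$. In batch $k$, every path has at least one of the following types:

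- **I.** It has no false transition.
- **II.** It has a transition on which $\bar P^{h,k+1}$ vanishes.
- **III.** It has a false transition, and $\bar P^{h,k+1}$ is positive along it.

Hence some type has $\nu_k$-probability at least $1/3$ in at least $K/3$ batches.

Suppose it is type I. In each such batch, Lemma 4.5(a) and (6) show that $\pi^{z,k}$ reaches $z$ in the true MDP with probability at least $e^{-3}W_k/(3e)\ge\tilde q(z)/(3e^5)$. It then plays a uniform allowed action. So $N(z,a)\ge Kn\tilde q(z)/(9e^5|A|)$ for every allowed $a$, contradicting that $z$ is uncovered.

Suppose it is type II. Lemma 4.5(b) and the choice of $K$ give
$$W_{K+1}\le e\,(2/3)^{K/(3r)}\le\frac e{8|S|T}<\frac{\tilde q(z)}e,$$
which contradicts (6).

So it is type III. In each such batch, paths of this type have total weight at least $\tilde q(z)/(3e^2)$ under $\pi^{z,k}$ and $\bar P^{h,k}$. Cut each path at its first false transition $x=(s,a,s')$. The prefixes ending at $(s,a)$ have total weight at most $e^3q^{\pi^{z,k}}(s,a)$. The continuations from $s'$ have total weight at most $1$.

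Since $x$ is false and is not deleted,
$$P^{h,k+1}(x)\ge e^{-2/H}P^{h,1}(x)\ge e^{1/H}P^\star(x).$$
By (4), $\bar P^{h,k}(x)\le9e^2H^2\big(\sqrt{P^{h,k+1}(x)}-\sqrt{P^\star(x)}\big)^2$. Summing over $x$, and then averaging over these batches, gives
$$\tilde q(z)\lesssim\frac{H^2}K\sum_{k=1}^K\big\langle q^{\pi^{z,k}},D^{h,k+1}\big\rangle .$$
The counts at the time of the fit $P^{h,k+1}$ are at least $n\sum_{z\in S_h}q^{\pi^{z,k}}$. Summing over $z$ and $h$, we obtain
$$\sum_{z\text{ uncovered}}\tilde q(z)\lesssim\frac1T+\frac{H^2}{Kn}\sum_{h,k}\mathcal E^{h,k}.\tag{7}$$

*Conclusion.* Trajectories that do not escape contribute at most $N^t(s,a)/\lambda$ to $q^\pi(s,a)$. Hence $\sum_{s,a}(q^\pi-N^t/\lambda)_+$ is at most $H$ times the escape probability.

The bounds in (5) and (7) do not depend on $\pi$. Each contains at most $H(K+1)$ errors, and on the good event each error has mean at most $L$ over the context. Since $n\le T$, the lemma follows. ∎

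**Proof of Lemma 4.7.** Fix a context, and write $\operatorname{reg}(\pi)=V^\pi-V^\star$. For the fit at the start of epoch $i$, define
$$\varphi_i=\big|f^\star+P^\star\hat V_i-\hat Q_i\big|,\qquad Y_i=\max_\pi\Big\{\langle q^\pi,\varphi_i\rangle-\tfrac14\operatorname{reg}(\pi)\Big\}\ge0.$$
We have $\varphi_i\le H$. Total variation distance is at most $D_H$, so $\langle N^t,\varphi_i^2\rangle\le2H^2\mathcal E^t$ at the first episode $t$ of epoch $i$.

*Gaps and regret.* Lemma B.1, applied to a policy that is greedy for $\hat Q_i$, gives for every $\pi$
$$\big|V^\pi-\hat V_i(s_1)-\langle q^\pi,g_i\rangle\big|\le\langle q^\pi,\varphi_i\rangle\le\tfrac14\operatorname{reg}(\pi)+Y_i.$$
Taking $\pi$ optimal gives $\hat V_i(s_1)-V^\star\le Y_i$. Taking $\pi$ greedy gives $V^\star-\hat V_i(s_1)\le Y_i$. Consequently, for every $\pi$,
$$\big|\operatorname{reg}(\pi)-\langle q^\pi,g_i\rangle\big|\le\tfrac14\operatorname{reg}(\pi)+2Y_i.\tag{8}$$

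*Recursion.* Suppose that epoch $i+1$ starts at episode $t\le T$, and fix any policy $\pi$. Along its trajectory, let $\Delta_h$ be the smallest threshold of epoch $i$ that allows the first $h$ actions. If $\Delta_h>2^{-i}$, one of these actions has gap larger than $\Delta_h/2$. Thus
$$\mathbb E\Delta_h\le2^{-i}+2\langle q^\pi,g_i\rangle.\tag{9}$$

For $s\in S_h$, let $q_\Delta(s,a)$ be the probability of visiting $(s,a)$ with $\Delta_h=\Delta$. Then $q^\pi=\sum_\Delta q_\Delta$. Moreover, $q_\Delta$ is dominated by the occupancy measure of a policy allowed at threshold $\Delta$: take $\pi$ and replace each forbidden action by a greedy one.

Let $\lambda_\Delta$ and $\Xi_\Delta$ be the quantities of Lemma 4.6 for this sweep. Then $q_\Delta$ is the sum of $\min\{q_\Delta,N^t/\lambda_\Delta\}$ and a remainder of mass at most $\Xi_\Delta$. On the first part, use $\varphi\le\frac\Delta{10H}+\frac{5H}{2\Delta}\varphi^2$. On the remainder, use $\varphi\le H$. This gives
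$$\langle q_\Delta,\varphi_{i+1}\rangle\le\frac\Delta{10H}\sum_{s,a}q_\Delta(s,a)+\frac{5H^3\mathcal E^t}{\Delta\lambda_\Delta}+H\Xi_\Delta .$$
By (9) and (8), the first terms sum over $\Delta$ to at most
$$2^{-i}+\tfrac15\langle q^\pi,g_i\rangle\le2^{-i}+\tfrac14\operatorname{reg}(\pi)+\tfrac25Y_i .$$
Therefore
$$Y_{i+1}\le\tfrac25Y_i+2^{-i}+\sum_\Delta\Big(\frac{5H^3\mathcal E^t}{\Delta\lambda_\Delta}+H\Xi_\Delta\Big).$$
For $i=0$ the term $\frac25Y_0$ can be omitted, because then $\Delta_h=1$ always.

Now average over the context, and substitute $n=2^in_0/\Delta$ and $n_0\ge H^4|A|L$. By Lemmas 2.1 and 4.6, the summand for $\Delta$ has mean $\lesssim2^{-i}(1/K+H\Delta)$. Since $4^i\le T$, there are $i+1\le K$ thresholds, and their sum is at most $2$. Hence
$$\mathbb E_cY_1\lesssim H,\qquad\mathbb E_cY_{i+1}\le\tfrac25\mathbb E_cY_i+O(H2^{-i}).$$
Because $2/5<1/2$, it follows that $\mathbb E_cY_i\lesssim H2^{-i}$ for all epochs $i\ge1$ that start.

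*Conclusion.* The lemma is trivial for $\Delta=1$. If $\Delta<1$, then $i\ge1$, and every played policy has $\langle q^\pi,g_i\rangle\le H\Delta$. By (8), its regret is at most $\frac43(H\Delta+2Y_i)$. Average over the context and use $2^{-i}\le\Delta$. ∎

### A.3. Deriving the Bound with Occupancy Bonuses

**Proof of Proposition 3.3.** Fix a context, and ignore the states with $\mu(s)=0$, which no policy visits. Let $\varphi^t=|\hat f^t-f^\star|\le1$. By the AM-GM inequality, $(\varphi^t-b^t)_+\le(\varphi^t)^2/(4b^t)$. Every policy $\pi$ has $q^\pi(s,a)\le\mu(s)$, so
$$\big\langle q^\pi,(\varphi^t-b^t)_+\big\rangle\le\frac{H+\mathcal E^t}{4\beta}.$$
By (1),
$$-2b^t-(\varphi^t-b^t)_+\le\hat Q^t-f^\star-P^\star\hat V^t\le(\varphi^t-b^t)_+ .$$
Apply Lemma B.1 once with $\pi'=\pi^t$ and once with an optimal policy $\pi'=\pi^\star$. This yields
$$V^{\pi^t}-V^\star\le2\langle q^{\pi^t},b^t\rangle+\frac{H+\mathcal E^t}{2\beta}+\sum_sq^{\pi^\star}(s)\big\langle\hat Q^t(s,\cdot),\pi^t(\cdot|s)-\pi^\star(\cdot|s)\big\rangle .$$
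Sum over $t$ and take expectations. Lemmas B.3, 2.1 and B.2 bound the three terms, in that order:
$$\mathcal R_T\le4\beta C|A|\log(T+1)+\frac{T(H+L)}{2\beta}+H^2\sqrt{2T\log|A|}+2H.$$
The choice of $\beta$ completes the proof. ∎

## B. Auxiliary Lemmas

**Lemma B.1** (Value difference; Lemma 1 of Shani et al., 2020). *Let $\pi,\pi'$ be policies and $\hat Q:S\times A\to\mathbb R$. Let $\hat V(s)=\langle\pi(\cdot|s),\hat Q(s,\cdot)\rangle$, with $\hat V=0$ at the terminal state. Then*
$$\hat V(s_1)-V^{\pi'}=\sum_sq^{\pi'}(s)\big\langle\hat Q(s,\cdot),\pi(\cdot|s)-\pi'(\cdot|s)\big\rangle+\big\langle q^{\pi'},\hat Q-f^\star-P^\star\hat V\big\rangle ,$$
*where both terms range over non-terminal states.*

**Lemma B.2** (Exponential weights; a consequence of Lemma 16 of Shani et al., 2020). *For loss vectors in $[0,H]^A$, exponential weights with uniform initialization and $\eta=\sqrt{2\log|A|/(H^2T)}$ has regret at most $H\sqrt{2T\log|A|}$ over $T$ rounds.*

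**Lemma B.3** (Lemma C.1 of Levy et al., 2024). *If $\mu>0$ and $x_1,\dots,x_T\in[0,\mu]$, then*
$$\sum_{t=1}^T\frac{x_t}{\mu+\sum_{i<t}x_i}\le2\log(T+1).$$
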